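# Prophet Inequalities for Strategic Reward Signaling with an Uncommitted Searcher

Claude

*Autonomous unpublished manuscript*

## Abstract

In the prophet inequality with strategic reward signaling, each of $N$ independent nonnegative rewards belongs to a player who designs a signal about it so as to be selected as often as possible. A searcher who commits in advance to a threshold is known to obtain a constant fraction of the prophet value. We ask what she obtains when she cannot commit. The players simultaneously publish their signaling schemes, the searcher learns the visiting order, and she then stops optimally.

The answer depends on how the order is determined. (1) For a fixed order, the worst-case ratio over instances and equilibria is $\Theta(1/N)$. (2) For a uniformly random order drawn after the schemes are published, every equilibrium yields a $(1-o(1))/\ln N$ fraction of the prophet value. This is tight, including the leading constant: for every distribution over orders that is chosen independently of the instance, there is an instance on which no equilibrium yields more than $(1+o(1))/\ln N$. (3) If the searcher chooses the order after reading the schemes, every equilibrium yields at least $1/5$, and no guarantee above $1/2$ is possible.

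## 1 Introduction

The prophet inequality of Krengel and Sucheston (1978) compares a searcher, who inspects independent nonnegative rewards one at a time and may keep one, with a prophet who always gets the largest. The searcher can secure half of the prophet's expected reward. She can do so by backward induction, or by the single threshold of Samuel-Cahn (1984).

Tang, Xu, Zhang and Zhu (2024) put each reward in the hands of a player who wants to be selected and controls what the searcher learns about him. They showed that a standard threshold still earns a $(1-1/e)/2$ fraction of the prophet value. In their model the searcher announces the threshold first and is bound by it. Each player responds by pooling good and bad realizations until he just meets it.

Commitment matters here. The searcher must reject a final candidate who falls short of the threshold, even though she then leaves with nothing. A recruiter or an investor who has read all the applications will be tempted to do whatever is best at that point, and the applicants will anticipate this. So it is natural to ask:

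> *How much of the prophet value survives strategic signaling when the searcher simply stops optimally?*

Without commitment the players' problems no longer separate. The bar that a player must clear is the value of the players behind him. By revealing more, he lowers his chance of being accepted when visited, but he raises the bar for everyone ahead of him and so is visited more often.

**Our Results.** The players simultaneously publish their signaling schemes. The visiting order is then determined and shown to the searcher, who stops optimally. We allow mixed strategies and arbitrary tie-breaking, and equilibria always exist (Proposition 3.1). The worst-case ratio of the searcher's equilibrium payoff to the prophet value is as follows.

| Visiting order | Worst-case ratio | Reference |
|---|---|---|
| Fixed in advance | between $1/N$ and $2/(N+1)$ | Proposition 3.3 |
| Uniformly random | $(1\pm o(1))/\ln N$ | Theorems 4.1 and 4.2 |
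| Chosen by the searcher | between $1/5$ and $1/2$ | Theorem 5.1, Proposition 5.2 |

The second row is our main result, and both of its bounds concern all equilibria. The upper bound also holds for every lottery over orders that does not depend on the instance, so uniform shuffling is asymptotically the best such lottery. Without strategic signaling, the three order models are within a factor of two of each other. Here they have three different orders of magnitude.

**Additional Related Work.** The closest work is Tang et al. (2024). We use their players, their benchmark and their pooling strategy. Their threshold problem has the same structure as anonymous pricing for value maximizers, for which Deng, Mirrokni and Zhang (2022) proved the ratio $(1-1/e)/2$ and Jiang and Skoulakis (2026) improved it to $1/e$. All of these guarantees require commitment to a threshold or a price. Hahn, Hoefer and Smorodinsky (2020) study prophet inequalities in which one sender controls all the signals.

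Banerjee, Munagala, Shen and Wang (2025) prove a constant price of anarchy when an uncommitted receiver sees all signals before choosing. Our lower bounds follow their general plan of testing an equilibrium against deviations that pool a player's best realizations. In sequential search the deviator must also be reached, and this is the source of the logarithm. Au and Whitmeyer (2023) and Ding et al. (2023) study competing senders in Pandora's box search, where the searcher has recall and chooses the order. The tension between attracting a visit and winning it is central to Au and Whitmeyer. Random order without strategic players is the prophet secretary problem of Esfandiari et al. (2017).

We know of no earlier guarantee, beyond the trivial $1/N$, for an uncommitted searcher without recall who faces competing senders.

## 2 Preliminary

**Rewards and signals.** The rewards $X_i\sim H_i$, $i\in[N]$, are independent and nonnegative, with commonly known distributions and finite means $\lambda_i$. The prophet value is $\mathsf{OPT}=\mathbb E[\max_i X_i]$, which we assume is positive.

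Player $i$ chooses a signaling scheme about $X_i$, as in Kamenica and Gentzkow (2011). We identify the scheme with the distribution $G_i$ of the posterior mean $Y_i$ that it induces, and call $G_i$ an *experiment*. The feasible experiments are the mean-preserving contractions of $H_i$. A player's payoff is his probability of being selected.

**Game Timeline.**

1. The players simultaneously publish experiments. They may randomize independently, and the searcher sees the realized experiments.
2. The whole visiting order is determined and becomes known to the searcher. An *exogenous* order is drawn from a commonly known distribution $\Pi$, independently of the experiments. A *free* order is chosen by the searcher.
3. The searcher observes the signals in this order. She accepts at most one player and cannot return to a rejected one.

**Optimal stopping.** Fix the experiments and the order, and put
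$$g_j(v)=\mathbb E_{G_j}[(Y_j-v)^+],\qquad \varphi_j(v)=\mathbb E_{G_j}[\max\{Y_j,v\}]=v+g_j(v).$$
The empty list of players has *value* $0$. Placing $j$ in front of a list of value $v$ gives a list of value $\varphi_j(v)$. Let $V$ be the value of the whole list, and let the *continuation value* $C_j$ be the value of the list behind $j$.

An optimal searcher accepts $j$ if $Y_j>C_j$ and rejects him if $Y_j<C_j$. So the probability $a_j$ that she accepts $j$, given that she reaches him, satisfies
$$\Pr\nolimits_{G_j}[Y_j>C_j]\le a_j\le \Pr\nolimits_{G_j}[Y_j\ge C_j].\tag{1}$$
She reaches $j$ with probability $R_j=\prod_{l\text{ before }j}(1-a_l)$.

Each $\varphi_j$ is nondecreasing, and for every $z\ge0$,
$$v\le\varphi_j(v)\le\max\{v,z\}+g_j(z).\tag{2}$$
Hence continuation values grow toward the front of the list, and deleting players never raises a value. We also have
$$V\le z+\sum_j g_j(z),\qquad \mathsf{OPT}\le z+\sum_i\mathbb E[(X_i-z)^+].\tag{3}$$

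A subscript $G_j$ on a probability or expectation means that the experiment is held fixed. Without a subscript we average over all randomness, including mixed strategies and the order.

**Definition 2.1 (Equilibrium).** An equilibrium consists of mixed strategies for the players and a measurable strategy for the searcher, such that the searcher acts optimally after every profile of experiments and no player gains by deviating. Her tie-breaking may depend on the published experiments.

In an equilibrium, we write $\mu=\mathbb E[V]$ for the searcher's payoff and $u_i=\mathbb E[R_ia_i]$ for player $i$'s payoff. Note that $\sum_i u_i\le1$ and $\mu\ge\max_i\lambda_i$.

**Definition 2.2 (Robustness without Commitment).** In a given order model, the searcher is *$\alpha$-robust* if $\mu\ge\alpha\cdot\mathsf{OPT}$ for all reward distributions and all equilibria.

Tang et al. also require a $1/2$-approximation when all rewards are fully revealed. An optimal searcher meets that requirement automatically.

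## 3 Warm-up: Existence, Pooling and Fixed Orders

Payoffs are discontinuous at ties, so we first record that the game has equilibria. The proof is in Appendix A.

**Proposition 3.1 (Existence).** *Every instance has an equilibrium, both for any exogenous order distribution and for a free order.*

Our lower bounds use the following form of the pooling strategy of Tang et al.

**Lemma 3.2 (Pooling).** *Let $Z\ge\lambda_i$ and $c\ge0$ satisfy $\Pr[X_i>c]>0$ and $\mathbb E[X_i\mid X_i>c]\ge Z$. Then player $i$ has an experiment whose posterior means are all at most $Z$, and which sends a "high" signal of posterior mean $Z$ with probability $q$, where*
$$q\ge\Pr[X_i>c],\qquad Zq\ge\mathbb E[(X_i-c)^+].$$

*Proof.* Send "high" whenever $X_i>c$, and with probability $s$ otherwise. In the remaining case send "low". As $s$ goes from $0$ to $1$, the posterior mean of "high" moves continuously from at least $Z$ to $\lambda_i$. Choose $s$ so that it equals $Z$. Then $Zq=\mathbb E[X_i\mathbf 1\{\text{high}\}]\ge\mathbb E[(X_i-c)^+]$, and "low" has posterior mean at most $\lambda_i$. ∎

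Taking $c=Z$, a player can *pool at* any $Z\ge\lambda_i$ with $Zq\ge\mathbb E[(X_i-Z)^+]$. If $X_i\le Z$ almost surely, we take $q=0$.

**Proposition 3.3 (Fixed Order).** *For a fixed order, the searcher is $1/N$-robust. She is not $\alpha$-robust for any $\alpha>2/(N+1)$.*

*Proof.* The first claim holds because $\mathsf{OPT}\le\sum_i\lambda_i\le N\mu$.

For the second, give the first player the constant reward $2$. Give every other player reward $M$ with probability $1/M$, and $0$ otherwise. Then $\mathsf{OPT}\to N+1$ as $M\to\infty$. Suppose nobody reveals anything. After any deviation by one player $i\ge2$, inequality (2) with $z=1$ gives $C_1\le1+g_i(1)\le2-1/M$. The first player is therefore still accepted. This is an equilibrium with $\mu=2$. ∎

This example relies on players who are never visited, and it says nothing about the best equilibrium. Under a uniformly random order every player has a chance of being visited.

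## 4 Achieving $\frac{1-o(1)}{\ln N}$-robustness with a Random Order

**Theorem 4.1.** *For every $\varepsilon>0$ and all $N\ge N_0(\varepsilon)$, under the uniformly random order, every equilibrium of every $N$-player instance satisfies*
$$\mu\ge\frac{1-\varepsilon}{\ln N}\cdot\mathsf{OPT}.$$

Neither a favorable choice of equilibrium nor a different lottery improves the leading term.

**Theorem 4.2 (Tightness of Theorem 4.1).** *For every $\varepsilon>0$, all $N\ge N_0(\varepsilon)$ and every distribution $\Pi$ over orders, there are reward distributions, each supported on at most two points, for which every equilibrium satisfies*
$$\mu\le\frac{1+\varepsilon}{\ln N}\cdot\mathsf{OPT}.$$

**Remark 4.3.** The instance in Theorem 4.2 is chosen after $\Pi$. The theorem does not cover lotteries tailored to the reward distributions.

The intuition for both theorems is the same. Suppose that $N$ similar players have rare, large rewards, and that all pool at a level $x$. The expected number of high signals is about $L=\mathsf{OPT}/x$, so the value of continuing falls short of $x$ by only about $xe^{-L}$. One player, by pooling higher, can add about $\mathsf{OPT}/N$ to that value. If $L$ is well above $\ln N$, this makes the searcher reject everyone ahead of him, so he gains. If $L$ is well below $\ln N$, one player has too little influence, and he prefers to pool lower. The two forces balance at $x\approx\mathsf{OPT}/\ln N$.

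We prove Theorem 4.1 here and Theorem 4.2 in Appendix B.

### 4.1 Proof of Theorem 4.1

Fix $\varepsilon\in(0,1/10)$ and an equilibrium, and scale the rewards so that $\mu=1$. Put
$$y=1+\varepsilon,\quad K=\frac2\varepsilon,\quad L=(1+\varepsilon)\ln N,\quad \tau=\frac{9}{\varepsilon^2L},\quad \eta=2\varepsilon+2\varepsilon\ln\frac1\varepsilon<1.$$
Throughout, $N$ is large in terms of $\varepsilon$ alone. As is standard for random orders, we give the players independent uniform arrival times $t_j\in[0,1]$ and visit them in increasing order of time.

The first lemma applies the usual threshold argument to the equilibrium signals.

**Lemma 4.4.** $\sum_j\Pr[Y_j>y]\le K$ *and* $\sum_j\mathbb E[g_j(y)]\le K$.

*Proof.* Let $P=\prod_j\Pr[Y_j\le y]$. The rule that accepts the first $Y_j>y$ reaches each player with probability at least $P$, independently of his signal. It earns at most $\mu=1$, so
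$$y(1-P)+P\sum_j\mathbb E[g_j(y)]\le1.$$
Thus $P\ge\varepsilon/(1+\varepsilon)\ge1/K$, which gives the second claim. The first follows from $\sum_j\Pr[Y_j>y]\le-\ln P$. ∎

Define
$$x=\inf\Big\{v\ge0:\ \sum_j\Pr[Y_j>v]\le L\Big\}.$$
Then $\sum_j\Pr[Y_j>x]\le L$, and $x\le y$ by Lemma 4.4. If $x>0$, then also $\sum_j\Pr[Y_j\ge x]\ge L$.

Fix a player $i$. Let $B$ be the value of the list of players $j\ne i$ with $t_j>\tau$, and let
$$D=\sum_{j\ne i:\ t_j\le\tau}g_j(y).$$
Neither quantity depends on $i$'s experiment or arrival time, and $\mathbb E[B]\le\mu=1$. By (2),
$$t_i\le\tau\quad\Longrightarrow\quad B\le C_i\le\max\{B,y\}+D.\tag{4}$$

**Lemma 4.5.** *With probability $1-o(1)$, uniformly over instances, equilibria and players, $B>x-\varepsilon/N$ and $D\le\varepsilon$.*

*Proof.* Lemma 4.4 gives $\mathbb E[D]\le\tau K=o(1)$, so the claim about $D$ follows from Markov's inequality.

For $B$ we may assume $x>0$. Given the experiments and the times, let $p$ be the probability that no $j\ne i$ has both $t_j>\tau$ and $Y_j\ge x$. Accepting the first such player shows that $B\ge x(1-p)$. Moreover,
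$$\mathbb E[p]=\prod_{j\ne i}\big(1-(1-\tau)\Pr[Y_j\ge x]\big)\le e^{-(1-\tau)(L-1)}\le e^{1+9/\varepsilon^2}N^{-1-\varepsilon}.$$
Since $x\le y$, Markov's inequality gives $\Pr[xp\ge\varepsilon/N]=o(1)$. ∎

So a contribution of $\varepsilon/N$ usually lifts the continuation value above $x$. We use this to bound each player's upper tail in terms of his equilibrium payoff.

**Lemma 4.6.** *For every player $i$,*
$$\mathbb E[(X_i-3/\varepsilon)^+]\le(1+3\varepsilon)\left(\frac{L\,u_i}{1-\eta}+\frac1N\right).$$

*Proof.* **Case 1: $\Pr[B\le y]\ge1-\varepsilon$.** Let $i$ deviate by pooling at $Z=1+3\varepsilon$, and let $q$ be the probability of his high signal. We have $\mathbb E[(X_i-3/\varepsilon)^+]\le Zq$. If $q<1/N$ we are done, so assume $q\ge1/N$.

With probability at least $1-2\varepsilon$, we have $x-\varepsilon/N<B\le y$ and $D\le\varepsilon$. Suppose that this happens and that $t_i\le\tau$. By (4), $C_i\le Z-\varepsilon$, so the high signal is accepted. The list starting at $i$ has value at least
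$$C_i+q(Z-C_i)\ge B+\varepsilon/N>x.$$
Hence every earlier player with $Y_j\le x$ is rejected.

Let $p_j=\Pr[Y_j>x]$. Given $t_i=t$, the probability that no earlier player has $Y_j>x$ is
$$\prod_{j\ne i}(1-tp_j)\ge\prod_{j\ne i}(1-t)^{p_j}\ge(1-t)^L.$$
Put $t_0=\ln(1/\varepsilon)/L\le\tau$. The deviation is not profitable, so
$$u_i\ge q\int_0^{t_0}\big((1-t)^L-2\varepsilon\big)\,dt\ge q\left(\frac{1-\varepsilon}{L+1}-\frac{2\varepsilon\ln(1/\varepsilon)}{L}\right)\ge\frac{q(1-\eta)}{L}.$$
This gives the required bound on $Zq$.

**Case 2: $\Pr[B>y]>\varepsilon$.** Let $i$ pool at $Z=3/\varepsilon$, with high-signal probability $q$. Since $\mathbb E[B]\le1$, we have $\Pr[y<B<2/\varepsilon]\ge\varepsilon/2$. The probability that some $j\ne i$ has $t_j\le\tau$ and $Y_j>y$ is at most $\tau K=o(1)$. So with probability at least $\varepsilon/3$ there is no such $j$, and also $y<B<2/\varepsilon$ and $D\le\varepsilon$.

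Suppose that this happens and that $t_i\le\tau$. Every earlier player has continuation value at least $B>y$ and is rejected. By (4), $C_i<Z$, so the high signal is accepted. Therefore
$$u_i\ge\frac{q\tau\varepsilon}{3}=\frac{Zq}{L}\ge\frac{\mathbb E[(X_i-3/\varepsilon)^+]}{L}.\qquad∎$$

*Proof of Theorem 4.1.* Apply (3) with $z=3/\varepsilon$, and sum Lemma 4.6 over the players. Since $\sum_iu_i\le1$,
$$\frac{\mathsf{OPT}}{\mu}\le\frac{(1+3\varepsilon)(1+\varepsilon)}{1-\eta}\ln N+\frac3\varepsilon+1+3\varepsilon.$$
The coefficient of $\ln N$ tends to $1$ as $\varepsilon\to0$. The theorem follows after renaming $\varepsilon$. ∎

## 5 Achieving $\frac15$-robustness with a Free Order

When the searcher chooses the order, she can move an informative player to the front. This restores a constant guarantee.

**Theorem 5.1.** *With a free order, every equilibrium of every instance satisfies $\mu\ge\mathsf{OPT}/5$.*

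**Proposition 5.2.** *With a free order, the searcher is not $\alpha$-robust for any $\alpha>1/2$, even with two players.*

*Proof of Theorem 5.1.* We show that every player satisfies
$$\mathbb E[(X_i-\mu)^+]\le4\mu\,u_i.\tag{5}$$
Summing (5) and using (3) with $z=\mu$ then gives $\mathsf{OPT}\le5\mu$.

We may assume $\Pr[X_i>\mu]>0$. Let $i$ deviate to the experiment of Lemma 3.2 with $c=\mu$ and $Z=\min\{2\mu,\mathbb E[X_i\mid X_i>\mu]\}$.

Fix the other experiments, and let $W$ be the searcher's optimal payoff without player $i$. Then $\mathbb E[W]\le\mu$. Let $V'$ be her optimal payoff after the deviation, and let $w$ be the probability that she then selects $i$.

She could visit $i$ first and accept exactly his high signal, so $V'\ge W+q(Z-W)$. On the other hand, she collects at most $Zw$ from $i$. She collects at most $W$ from the other players, because she could run the same policy without $i$ by simulating his signal. Hence $Zw\ge q(Z-W)$, and taking expectations gives
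$$u_i\ge q(1-\mu/Z).$$

If $Z=2\mu$, then $u_i\ge q/2\ge\mathbb E[(X_i-\mu)^+]/(4\mu)$. If $Z<2\mu$, then $q(Z-\mu)\ge\Pr[X_i>\mu](Z-\mu)=\mathbb E[(X_i-\mu)^+]$, so $u_i\ge\mathbb E[(X_i-\mu)^+]/(2\mu)$. In both cases (5) holds. ∎

*Proof of Proposition 5.2.* Let $X_1=1$. Let $X_2=M$ with probability $(1+\varepsilon)/M$, and $0$ otherwise. Player 2 is selected surely if he reveals nothing, so he is selected surely in every equilibrium. Thus $\mu=1+\varepsilon$, while $\mathsf{OPT}\to2+\varepsilon$ as $M\to\infty$. ∎

## 6 Conclusion and Future Directions

Without commitment, the searcher's guarantee is governed by the visiting order. A fixed order can lose a factor linear in $N$. A uniformly random order loses $(1+o(1))\ln N$, and no instance-independent lottery loses asymptotically less. A freely chosen order loses a constant.

Several questions remain. For a fixed order, our results place the worst-case ratio of the *best* equilibrium only between $1/N$ and $(1+o(1))/\ln N$. For a free order, we have not determined the constant in $[1/5,1/2]$. We also leave open lotteries that depend on the reward distributions, and random orders that the searcher discovers one player at a time.

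## A Missing Proofs in Section 3

*Proof of Proposition 3.1.* We use the following theorem of Simon and Zame (1990). Consider finitely many players with compact metric strategy spaces, and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. Then some Borel selection from the correspondence defines a game that has a mixed Nash equilibrium.

The mean-preserving contractions of $H_i$ form a uniformly integrable, weakly compact set. On this set, weak convergence implies $L^1$ convergence of quantile functions. So $(G,a)\mapsto\int_{1-a}^1G^{-1}(s)\,ds$ is jointly continuous.

For a given order, a *plan* is a vector $a\in[0,1]^N$, under which the searcher accepts the top $a_j$-quantile of player $j$'s signal. Its payoff is $\sum_jR_j\int_{1-a_j}^1G_j^{-1}(s)\,ds$, and the best plan earns $V$. With an exogenous order, a plan specifies such a vector for every order. With a free order, it specifies one order and one vector.

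In both cases the plans form a compact set. By Berge's maximum theorem, the optimal plans form a compact-valued, upper hemicontinuous correspondence of the experiments. The convex hull of their vectors of selection probabilities therefore satisfies the hypotheses of Simon and Zame.

By Carathéodory's theorem, the resulting selection is implemented at each profile by a mixture of at most $N+1$ optimal plans. These mixtures form a Borel set with nonempty compact sections, so one can be chosen measurably. An optimal plan satisfies (1) at every player it reaches with positive probability. At the other players we impose (1), which changes no payoff. ∎

## B Missing Proofs in Section 4

We prove Theorem 4.2. The proof compares two small changes to a player's experiment. The first shows that, in equilibrium, signals rarely miss their continuation values narrowly. The second shows that, in this situation, players whose signals are far above what is needed would gain by pooling more.

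### B.1 The Instance

Fix $\varepsilon\in(0,1)$, let $N$ be large in terms of $\varepsilon$, and put
$$n=\lfloor N/2\rfloor,\quad M=N^2,\quad b=\frac{(1+\varepsilon)n}{\ln N},\quad k=\lceil\ln^2N\rceil,\quad\theta=N^{-3},\quad\rho=\Big(1-\frac1b\Big)^n.$$
Then $\rho=N^{-1/(1+\varepsilon)+o(1)}$, so
$$\rho b\ge N^{\varepsilon/2}.\tag{6}$$
A quantity is *negligible* if it is $N^{-\omega(1)}$, uniformly over $\Pi$ and over equilibria.

There are $n$ *risky* players with a common prior $H$, under which the reward is $M$ with probability $1/M$ and $0$ otherwise. Their feasible experiments are all distributions on $[0,M]$ with mean $1$. The other players are *safe* and have the constant reward $b$. We have
$$\mathsf{OPT}\ge M\big(1-(1-1/M)^n\big)=(1-o(1))\,n.\tag{7}$$

Call an order *good* if one of its last $k$ players is safe. If the risky set is a uniformly random $n$-subset, any given order fails to be good with probability at most $2^{-k}$. So we can fix a risky set for which an order drawn from $\Pi$ fails to be good with probability at most $2^{-k}$, which is negligible.

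In a good order, the last safe player has continuation value less than $k<b$, whatever the experiments are. He is accepted if reached, and the list starting at him has value $b$. The fewer than $k$ players behind him are never selected.

Call the risky players ahead of him *active*. If the order is not good, nobody is active. Under every profile of experiments, an active player $j$ satisfies
$$b\le C_j\le b+n<M,\qquad a_j\le\Pr\nolimits_{G_j}[Y_j\ge C_j]\le1/b,\tag{8}$$
by (2) and Markov's inequality.

Fix an equilibrium. We will show that $\mu\le(1+\varepsilon)b$.

### B.2 Near Misses Are Rare

For a risky player's experiment $G$, define its *sharpening* $G^\sharp$ as follows. With probability $\theta$, draw from $H$. Otherwise draw $s\sim G$. If $s>0$, replace it by $s^+=\min\{s/(1-\theta),M\}$ with probability $s/s^+$, and by $0$ with the remaining probability.

The result has mean $1$ and lies in $[0,M]$, so it is feasible. For $0<v<M$,
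$$\Pr\nolimits_{G^\sharp}[Y>v]\ge(1-\theta)^2\Pr\nolimits_G[Y>(1-\theta)v],\qquad\varphi_{G^\sharp}(v)\ge\varphi_G(v).\tag{9}$$
The first inequality holds because $s/s^+\ge1-\theta$, and the second by convexity. If $G\ne H$, then $G$ has mass in $(0,M)$, so $\varphi_H(v)>\varphi_G(v)$ and the second inequality is strict. If $G=H$, then $G^\sharp=H$.

Define the near-miss probability of an active player $j$, and the total weighted by reach, by
$$m_j=\Pr\nolimits_{G_j}[Y_j>(1-\theta)C_j]-a_j\ge0,\qquad m=\sum_{j\text{ active}}R_jm_j.$$

**Lemma B.1.** $\mathbb E[m]\le3\theta+2^{-k}$.

*Proof.* Let a risky player $j$ deviate by sharpening whichever experiment his strategy draws. We claim that, whenever he is active, he is still reached with probability at least $R_j$.

This is clear if $G_j=H$, since the profile does not change, and it is clear if $R_j=0$. Otherwise the value of the list starting at $j$ strictly increases. Every earlier player $l$ has $\Pr_{G_l}[Y_l\le C_l]\ge1-a_l>0$, so $\varphi_l(v)>\varphi_l(C_l)$ for all $v>C_l$. The strict increase therefore passes to every earlier continuation value. Each earlier $l$ is now rejected whenever $Y_l$ is at most his old continuation value, which has probability at least $1-a_l$. This proves the claim.

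By (9) and the equilibrium condition,
$$u_j\ge(1-\theta)^2\,\mathbb E\big[\mathbf 1\{j\text{ active}\}\,R_j(a_j+m_j)\big].$$
Let $U\le1$ be the total payoff of the risky players. All but at most $2^{-k}$ of it is earned while they are active. Summing over $j$ gives
$$U\ge(1-\theta)^2\big(U-2^{-k}+\mathbb E[m]\big).$$
The lemma follows because $(1-\theta)^{-2}-1\le3\theta$. ∎

### B.3 A Ceiling on the Continuation Values

Let $S(z)=\sum_{j\text{ risky}}\mathbb E[g_j(z)]$.

**Lemma B.2.** *If $\mu>(1+\varepsilon)b$, there is a number $z\in(b,M)$ such that $S(z)\ge\varepsilon\rho b/3$ and $\Pr[V\ge z]$ is negligible.*

*Proof.* By (3), $\mu\le z+S(z)$ for every $z\ge b$. In particular $S(b)>0$. Since $S$ is continuous and $S(M)=0$, some $z\in(b,M)$ satisfies
$$S(z)=\tfrac12\rho(z-b).$$
For this $z$ we have $\varepsilon b<\mu-b\le\frac32(z-b)$, so $S(z)\ge\varepsilon\rho b/3$.

The variable $\Gamma=\sum_{j\text{ risky}}g_j(z)$ is a sum of independent terms in $[0,1]$. By the Chernoff bound, $\Pr[\Gamma\ge2S(z)]\le e^{-S(z)/3}$, which is negligible by (6). So it suffices to show that $V<z$ whenever the order is good and $\Gamma<\rho(z-b)$.

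Start with the value $b$ at the last safe player, and add the earlier players one at a time. A safe player leaves the value unchanged. For a risky player and a current value $v\in[b,z]$,
$$g_j(v)\le(z-v)\Pr\nolimits_{G_j}[Y_j>v]+g_j(z)\le\frac{z-v}{b}+g_j(z).$$
Hence $z-\varphi_j(v)\ge(1-1/b)(z-v)-g_j(z)$. By induction, after $r$ risky players the gap between $z$ and the current value is at least $(1-1/b)^r(z-b)$ minus the sum of their terms $g_j(z)$. This is always at least $\rho(z-b)-\Gamma>0$. ∎

### B.4 A Profitable Deviation

Assume from now on that $\mu>(1+\varepsilon)b$, and take $z$ from Lemma B.2. Call a risky player *generous* if his realized experiment has $g_i(z)\ge1/N$.

For such an experiment $G$, form $G^\circ$ by merging all signals with $Y\ge z$, together with a $\theta$-fraction of every other signal, into one signal. The merged signal has posterior mean at least $z$, because
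$$\mathbb E_G[(Y-z)^+]\ge1/N=\theta M\ge\theta\,\mathbb E_G[(z-Y)^+].$$
So $G^\circ=(1-\theta)G$ on $[0,z)$. Any experiment with mean $1$ has $\varphi(v)=1+\mathbb E[(v-Y)^+]$. Hence, for $0<v<z$,
$$\Pr\nolimits_{G^\circ}[Y\ge v]=\theta+(1-\theta)\Pr\nolimits_G[Y\ge v],\qquad\varphi_{G^\circ}(v)=\theta+(1-\theta)\varphi_G(v).\tag{10}$$
The deviation we use is $(G^\circ)^\sharp$. The sharpening protects the deviator from losing his own ties.

**Lemma B.3.** *Fix a profile and an order with $V<z$, and let $i$ be active and generous. Replacing $G_i$ by $(G_i^\circ)^\sharp$ changes his selection probability by at least $\theta\rho/2-m/b$.*

*Proof.* Primes denote quantities after the deviation. The value $C_i$ does not change, and $b\le C_i<z$. Let $A=\Pr_{G_i}[Y_i\ge C_i]$, so that $a_i\le A\le1/b$. By (9) and (10),
$$a_i'\ge\Pr\nolimits_{G_i'}[Y_i>C_i]\ge(1-\theta)^2\big(A+\theta(1-A)\big)\ge a_i+\theta/2.\tag{11}$$

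Both before and after the deviation, $i$'s signal exceeds $C_i$ with positive probability. So the list starting at $i$ has value strictly above $b$, and all safe players ahead of him are rejected in both profiles. The risky players ahead of him are active, so (8) gives
$$R_i'\ge\rho.\tag{12}$$

Next, (9) and (10) give $\varphi_i'(C_i)>(1-\theta)\varphi_i(C_i)$. If $v>0$ and $v'>(1-\theta)v$, then $\max\{Y,v'\}>(1-\theta)\max\{Y,v\}$ for every $Y\ge0$. By induction toward the front, $C_j'>(1-\theta)C_j$ for every $j$ ahead of $i$.

Each risky player $j$ ahead of $i$ is therefore rejected with probability at least $\Pr_{G_j}[Y_j\le(1-\theta)C_j]=1-a_j-m_j$. Taking the product over these players and telescoping gives
$$R_i'\ge\prod_j(1-a_j-m_j)\ge R_i-\sum_jR_jm_j\ge R_i-m.\tag{13}$$

Combining (11), (12) and (13),
$$R_i'a_i'\ge a_iR_i'+\frac\theta2R_i'\ge R_ia_i-\frac mb+\frac{\theta\rho}{2}.\qquad∎$$

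*Proof of Theorem 4.2.* Let $J$ be the number of generous players, and let $\nu=\mathbb E[J]$. Since each $g_j(z)\le1$, Lemma B.2 and (6) give
$$\nu\ge S(z)-1\ge N^{\varepsilon/3}.$$
Let $\mathcal E$ be the event that the order is good, $V<z$, and $\nu/2\le J\le2\nu$. The players randomize independently, so the Chernoff bound and Lemma B.2 show that $\Pr[\mathcal E^c]$ is negligible.

For each risky player, consider the unilateral deviation that replaces $G_i$ by $(G_i^\circ)^\sharp$ whenever he is generous. Add up the gains from these $n$ separate deviations.

On $\mathcal E$, inactive risky players gain zero. The number of players who are both active and generous is at least $\nu/2-k\ge\nu/4$ and at most $2\nu$. By Lemma B.3, the sum of the gains is at least $\nu\theta\rho/8-2\nu m/b$. Outside $\mathcal E$ it is at least $-N$. By Lemma B.1, its expectation is at least
$$\nu\theta\left(\frac\rho8-\frac6b\right)-\text{(a negligible term)}.$$
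This is positive for large $N$, because $\rho b\to\infty$ and $\nu\theta\rho\ge N^{-4}$. So some player has a profitable deviation, which is a contradiction.

Hence every equilibrium has $\mu\le(1+\varepsilon)b=(1+\varepsilon)^2n/\ln N$. By (7),
$$\mu\le\frac{(1+\varepsilon)^2+o(1)}{\ln N}\cdot\mathsf{OPT},$$
and the theorem follows after renaming $\varepsilon$. ∎
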